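# Dynamic Independent Component Extraction with Blending Mixing Vector: Exact Rates of the Interference-to-Signal Ratio and Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the blind extraction of a moving source of interest (SOI) under the CvxCSV model, in which the mixing vector blends two unknown positions and the separating vector is constant. The accuracy of this model has so far been assessed by a Cramér-Rao-induced bound on the interference-to-signal ratio (ISR), evaluated for a source at rest. We replace it by a local minimax bound that holds for all estimators, and whose order is attained by maximum likelihood at every parameter value. For a circular Gaussian SOI and at least four blocks, the optimal ISR decays with the sample size $N$ as $N^{-1}$, $N^{-1/2}$ or $N^{-1/3}$, or it does not decay. No other rate occurs, whatever the number of sensors, and two linear systems decide the case. Finiteness of the earlier bound is neither necessary nor sufficient for consistent extraction. We also prove that a moving Gaussian SOI is never globally identifiable from three blocks, and generically is from four.

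## 1. Introduction

Blind Source Extraction (BSE) recovers one signal from a multichannel mixture without training data. Independent Component Extraction (ICE) does so by exploiting the independence of the SOI from the background [1, 2]. For moving sources, the Constant Separating Vector (CSV) model lets the mixing vector change between blocks while the beamformer stays fixed [3]. Its Cramér-Rao-induced bound (CRIB) is infinite for a circular Gaussian SOI [4]. One remedy is to let the variances change inside the blocks [5], and the Cramér-Rao analysis of that model is given in [6].

Čmejla, Koldovský, Kautský and Adali [7] proposed another remedy, CvxCSV, in which the mixing vector moves along a segment. A related model for complete separation is due to Yeredor [8]. The CRIB for CvxCSV was derived in [7], and numerical evaluation showed that it can be finite for a Gaussian SOI.

That analysis leaves three gaps. First, the Fisher Information Matrix (FIM) is evaluated with all mixing vectors equal, although no change of coordinates removes the motion. Second, the bound concerns unbiased estimators and is not shown to be attainable. Third, identifiability is inferred from the invertibility of the FIM, which is only a first-order, local property.

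In this paper, we determine the order of the achievable ISR at every Gaussian parameter value with at least four blocks, including those where the FIM is singular (Theorem 1). We obtain the exact asymptotic constants of maximum likelihood in the $N^{-1}$ and $N^{-1/3}$ regimes (Theorem 2), and the number of blocks needed for global identifiability (Theorem 3). An SOI that is not circular Gaussian presents none of these difficulties (Section 3.7).

Slow rates under a singular FIM are well known in statistics. Rotnitzky et al. [9] treat rank deficiency one by reparameterization, an idea that we borrow. Our $N^{-1/2}$ case is an instance of second-order identification [10], and singularities of finite mixtures are classified in [11]. The passage from a local expansion to risk bounds uses standard tools [13, 14]. The new part is the complete classification for CvxCSV, where the rank deficiency can grow with the number of sensors but the order of an isolated singularity cannot exceed three.

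## 2. Model

### 2.1. Determined mixture with blending mixing vector

As in [7], $d\ge2$ sensors record $N=TN_b$ complex samples in $T\ge3$ blocks. In block $t$,
$$
x(n)=a_ts(n)+y(n),\qquad a_t=a_T+\lambda_t\delta,\qquad \delta=a_1-a_T, \tag{1}
$$
and the separating vector $w$ satisfies $w^Ha_t=1$ and $w^Hy(n)=0$. The weights $\lambda_t\in[0,1]$, with $\lambda_1=1$ and $\lambda_T=0$, are known and pairwise distinct. We put $m=d-1$, write $\langle\cdot\rangle$ for the average over $t$, and keep $d$ and $T$ fixed as $N\to\infty$.

A scalar or vector sequence is *affine* if it has the form $f+\lambda_tf'$. We write $f_t\equiv g_t$ if $f_t-g_t$ is affine. The orthogonal projection that annihilates affine sequences is denoted by $\Pi$, and $|\cdot|$ is the Euclidean norm.

### 2.2. Statistical model

The samples are independent, have zero mean, and are identically distributed within each block. The SOI is independent of $y$, which is circular Gaussian with a covariance of rank $m$. Until Section 3.7, the SOI is circular Gaussian with variance $\sigma_t^2>0$. All variances and covariances are unknown.

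The covariance $R_t$ of $x$ is positive definite, and $R_tw=\sigma_t^2a_t$. For $R=(R_1,\dots,R_T)$ and $\omega\ne0$, define the orthogonally constrained mixing vectors [2] and their residual,
$$
\alpha_t(\omega;R)=\frac{R_t\omega}{\omega^HR_t\omega},\qquad r(\omega;R)=\Pi\,\alpha(\omega;R). \tag{2}
$$
We call $\omega$ a *solution* if $r(\omega;R)=0$, and we identify proportional vectors. The true $w$ is a solution. Conversely, every solution gives a representation (1) of the same data, with $s=\omega^Hx$ and $a_t=\alpha_t$. The parameter space is therefore
$$
\Theta=\{\theta=(w,R):\ R_t\succ0,\ r(w;R)=0\}.
$$

After a constant linear transformation of $x$, we may take $w=a_T=e_1$, $\delta=(0;v)$ and $y=(0;z)$. Let $C_t$ be the covariance of $z$. In these *normal coordinates*,
$$
S_t:=\frac{R_t}{\sigma_t^2}=\begin{pmatrix}1&\lambda_tv^H\\ \lambda_tv&H_t\end{pmatrix},\qquad H_t=M_t+\lambda_t^2vv^H,\qquad M_t=\frac{C_t}{\sigma_t^2}. \tag{3}
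$$
The computation in [7] corresponds to $v=0$.

### 2.3. Profile likelihood

Define
$$
D(\omega;R)=\min_{\tilde a}\sum_{t=1}^T\log\left[(\omega^HR_t\omega)(\tilde a_t^HR_t^{-1}\tilde a_t)\right], \tag{4}
$$
where $\tilde a$ runs over the affine sequences with $\omega^H\tilde a_t=1$. This is a Gaussian mutual-information contrast of the type used in [12]. Let $\mathrm{KL}(R\|R')$ be the sum over $t$ of the Kullback-Leibler divergences of $\mathcal{CN}(0,R_t)$ from $\mathcal{CN}(0,R_t')$.

**Lemma 1.** *$D(\omega;R)$ is the minimum of $\mathrm{KL}(R\|R')$ over all $R'$ with $(\omega,R')\in\Theta$. Moreover, $D(\omega;R)\asymp|r(\omega;R)|^2$, uniformly for $|\omega|=1$ and $R$ in a compact set of positive definite tuples.*

*Proof.* Fix $\tilde a_t$. The model then says only that $s'=\omega^Hx$ is independent of the signals $z'$ obtained by blocking $\tilde a_t$. The smallest divergence is their mutual information under $R_t$, which is $\log[\operatorname{var}(s')/\operatorname{var}(s'|z')]$. Since
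$$
\operatorname{var}(s'|z')=\min\{\tilde\omega^HR_t\tilde\omega:\tilde\omega^H\tilde a_t=1\}=(\tilde a_t^HR_t^{-1}\tilde a_t)^{-1},
$$
the first claim follows.

The bracket in (4) equals
$$
1+(\omega^HR_t\omega)\,(\tilde a_t-\alpha_t)^HR_t^{-1}(\tilde a_t-\alpha_t). \tag{5}
$$
The admissible choice $\tilde a=\alpha-\Pi\alpha$ gives $D\lesssim|r|^2$. Every choice gives at least $\log(1+c|r|^2)$ for some $c>0$, and $|r|$ is bounded. ∎

Let $\hat R_t$ be the sample covariances, with $N_b\ge d$. By Lemma 1, the maximum likelihood estimator (MLE) of $w$ over a closed set $W$ of directions is a minimizer of $D(\cdot\,;\hat R)$ over $W$.

## 3. Attainable bound on ISR

### 3.1. ISR

For an estimate $\hat w$, put
$$
\mathtt{ISR}=\frac{\langle \mathrm E|\hat w^Hy|^2\rangle}{\langle\sigma_t^2|\hat w^Ha_t|^2\rangle},\qquad \ell=\min(\mathtt{ISR},1),
$$
where $\hat w$ is held fixed in the expectation. A lower bound on the mean of $\ell$ is also a lower bound on the mean ISR.

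Let $\varrho(\hat w,w)$ be the sine of the angle between the two complex lines, which is a metric. We have $\mathrm E|\hat w^Hy|^2=\min_c(\hat w-cw)^HR_t(\hat w-cw)$, and the total output power is $\hat w^H\langle R_t\rangle\hat w$. Hence, locally uniformly in $R$,
$$
\ell\asymp\frac{\mathtt{ISR}}{1+\mathtt{ISR}}\asymp\varrho^2(\hat w,w). \tag{6}
$$
In normal coordinates with $\hat w=(1;h)$,
$$
\mathtt{ISR}=\frac{h^H\langle C_t\rangle h}{\langle\sigma_t^2\rangle}\,(1+O(|h|)). \tag{7}
$$

### 3.2. FIM

Let $\omega=(1;h)$, and let $G_t(h)$ be the lower part of $\alpha_t(\omega;R)$. The upper entry is $1-h^HG_t$. Thus $r(h):=\Pi G(h)$ has the same order as the residual (2) for small $h$. Put
$$
e(h)=2\operatorname{Re}(v^Hh),\qquad q_t(h)=h^HH_th,\qquad L_t(h)=H_th-e(h)\lambda_t^2v.
$$
From (3) we obtain the exact identity
$$
G_t(h)-\lambda_tv=\frac{L_t(h)-\lambda_tq_t(h)v}{1+\lambda_te(h)+q_t(h)}. \tag{8}
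$$
Consequently, $r(h)=\Lambda h+Q(h)+O(|h|^3)$, where
$$
\Lambda h=\Pi[L_t(h)],\qquad Q(h)=-\Pi\left[\lambda_te(h)L_t(h)+\lambda_tq_t(h)v\right]. \tag{9}
$$
The map $\Lambda$ is real-linear.

Next, define
$$
\|f\|_*^2=\min_{g\ \mathrm{affine}}\left\langle(f_t-g_t)^HM_t^{-1}(f_t-g_t)\right\rangle,
$$
which is a Hilbert norm on the range of $\Pi$. In (5), the difference $\tilde a_t-\alpha_t$ has the form $(-h^Hf_t;f_t)$, and the lower right block of $S_t^{-1}$ is $M_t^{-1}$. Therefore, if $\hat r(h)$ denotes $r(h)$ computed from $\hat R$,
$$
D((1;h);\hat R)=T\|\hat r(h)\|_*^2\,(1+o(1))\qquad\text{as }(h,\hat R)\to(0,R). \tag{10}
$$

Take $\hat R=R$. By Lemma 1, the FIM for the real coordinates of $h$, after elimination of all other parameters, is the quadratic form $2N\|\Lambda h\|_*^2$. For $v=0$, this gives the Schur complement in [7, Eq. (21)] for a Gaussian SOI. The CRIB at the true parameter is finite exactly when $\Lambda$ is injective.

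### 3.3. Order of identification

In Sections 3.3–3.5 we assume $T\ge4$, so that the sequences $1,\lambda_t,\lambda_t^2,\lambda_t^3$ are linearly independent. The first linear system defines the subspace
$$
\mathcal L=\{\omega\in\mathbb C^d:\ S_t\omega\equiv0\},
$$
which contains $w$. For $\omega\in\mathcal L$, the sequence $\omega^HS_t\omega$ is real and affine. Denote its slope by $b(\omega)$. We call $\theta$ *degenerate* if $b(\omega)=0$ for some $\omega\in\mathcal L$ that is not a multiple of $w$.

Since $S_tw=a_t$, we have $b(w)=0$ and
$$
b(\omega+cw)=b(\omega)+2\operatorname{Re}(c\,\omega^H\delta). \tag{11}
$$
If $\theta$ is not degenerate, then $\delta\perp\mathcal L$, because otherwise some $c$ would make (11) vanish.

The second linear system, in the unknown $\psi\in\mathbb C^d$, is
$$
S_t\psi\equiv\lambda_t^2\delta. \tag{12}
$$
When (12) is solvable and $\theta$ is not degenerate, the number $\nu=\delta^H\psi$ does not depend on the solution. It is real, because $\psi^HS_t\psi\equiv\nu^*\lambda_t^2$.

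We define the *order* $k$ of $\theta$ to be $\infty$ if $\theta$ is degenerate. Otherwise it is given by the following table.

| | (12) solvable, $\nu\ne\frac12$ | (12) unsolvable | (12) solvable, $\nu=\frac12$ |
|---|---|---|---|
| $\dim\mathcal L=1$ | $k=1$ | $k=1$ | $k=2$ |
| $\dim\mathcal L\ge2$ | $k=3$ | $k=2$ | $k=2$ |

The order does not depend on the coordinates or on the scale of the SOI.

**Lemma 2.** *If $k=\infty$, then $w$ lies on a curve of solutions. If $k<\infty$, then $|r(h)|\gtrsim|h|^k$ for all small $h$, and there is a curve $h(\tau)$ with $|h(\tau)|\asymp\tau$ and $|r(h(\tau))|\lesssim\tau^k$ as $\tau\downarrow0$.*

*Proof.* **Degenerate case.** Let $\omega$ be as in the definition. By (11), $b(w+c\omega)=2\operatorname{Re}(c^*\omega^H\delta)$ vanishes for all $c$ on some real line through zero. For these vectors, the numerator in (2) is affine and the denominator is constant, so they are solutions.

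**Kernel and range of $\Lambda$.** Now let $\theta$ be non-degenerate. Put
$$
\Lambda_0h=\Pi[H_th],\qquad V=\Pi[\lambda_t^2v],\qquad\mathcal K=\ker\Lambda_0,
$$
so that $\Lambda h=\Lambda_0h-e(h)V$. Since $S_t(c;h)\equiv(0;H_th)$, we may identify $\mathcal L$ with $\mathbb Cw\oplus\mathcal K$. For $u\in\mathcal K$, with suitable linear maps $A,B:\mathcal K\to\mathbb C^m$,
$$
v^Hu=0,\qquad H_tu=Au+\lambda_tBu,\qquad b(u)=u^HBu\neq0\ \text{ if }u\neq0. \tag{13}
$$
Keeping only the lower part of $\psi$, system (12) becomes $\Lambda_0\psi=V$, with $\nu=v^H\psi$. When it is solvable, we choose $\psi\in\mathcal K^\perp$.

Suppose that $\Lambda h=0$. If $e(h)=0$, then $h\in\mathcal K$. Otherwise $h/e(h)$ solves (12), with $\nu=\frac12$. Since also $\Lambda\psi=(1-2\nu)V$,
$$
\ker\Lambda=\begin{cases}\mathcal K\oplus\mathbb R\psi&\text{if (12) is solvable with }\nu=\frac12,\\ \mathcal K&\text{otherwise.}\end{cases} \tag{14}
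$$

Suppose next that $\Lambda h=V$, that is, $\Lambda_0h=(1+e(h))V$. The value $e(h)=-1$ is impossible, since it would give $h\in\mathcal K$ and thus $e(h)=0$. So $h/(1+e(h))$ solves (12), with $2\nu=e(h)/(1+e(h))\neq1$. Together with $\Lambda\psi=(1-2\nu)V$, this shows that
$$
V\in\operatorname{ran}\Lambda\iff\text{(12) is solvable with }\nu\ne\tfrac12. \tag{15}
$$

**Case $k=1$.** By (14), $\Lambda$ is injective, so $|r(h)|\asymp|h|$.

**Case $k=2$.** Here $\ker\Lambda\ne\{0\}$ and $V\notin\operatorname{ran}\Lambda$. We claim that $Q(u)\notin\operatorname{ran}\Lambda$ for every nonzero $u\in\ker\Lambda$. Write $e=e(u)$.

If $e=0$, then $u\in\mathcal K$ and $Q(u)=-b(u)V$. The claim follows from (13).

If $e\ne0$, then $v^Hu$ is real by (14), so it equals $e/2$. The sequence $L_t(u)$ is affine, and $H_tu=L_t(u)+e\lambda_t^2v$. Hence $q_t(u)\equiv e^2\lambda_t^2/2$. By (9), $u^HQ(u)$ is the projection of a cubic in $\lambda_t$ with leading coefficient $-e^3/4$. In contrast, for every $h$,
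$$
u^H\Lambda h=\Pi\left[(H_tu)^Hh-e(h)\lambda_t^2u^Hv\right]
$$
is the projection of a quadratic. Since $T\ge4$, the two cannot be equal, and the claim is proved.

Write $h=u+h'$, with $u\in\ker\Lambda$ and $h'$ in a fixed real complement. The function $\Lambda h'+Q(u)$ vanishes only at the origin, and it is multiplied by $\tau^2$ under $(u,h')\mapsto(\tau u,\tau^2h')$. By compactness, its norm is $\asymp|h'|+|u|^2$. It differs from $r(h)$ by $O(|h||h'|+|h|^3)$, which is of smaller order. Thus $|r(h)|\asymp|h'|+|u|^2$. This gives the inequality, and the curve is $h=\tau u$.

**Case $k=3$.** Here $\ker\Lambda=\mathcal K\neq\{0\}$. Put $\gamma=1/(1-2\nu)$ and $\psi_0=\gamma\psi$. Then $\Lambda\psi_0=V$ and $1+e(\psi_0)=\gamma\ne0$. Every $h$ has a unique representation
$$
h=u+b(u)\psi_0+h',\qquad u\in\mathcal K,\quad h'\in\mathcal K^\perp.
$$
Abbreviate $b=b(u)$, and let $\mathcal E$ stand for terms that are $O(|u|^4+|u||h'|+|h'|^2)$. The numerator in (8) equals
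$$
H_tu+\left[bL_t(\psi_0)-\lambda_tq_t(u)v\right]+L_t(h')-2b\lambda_t\operatorname{Re}\{(H_tu)^H\psi_0\}v+\mathcal E.
$$
The bracket is $O(|u|^2)$. It is also affine, since its two quadratic terms cancel. The reciprocal of the denominator is
$$
1-\lambda_tb\,e(\psi_0)-q_t(u)+O(|u|^3+|h'|).
$$
Multiplying and discarding affine sequences, we obtain
$$
r(h)=\Lambda h'-2b\operatorname{Re}\{(Bu)^H\psi_0\}V-\gamma b\,\Pi[\lambda_t^2Bu]+\mathcal E.
$$

Introduce $\zeta=(\xi,h'')\in\mathcal K\times\mathcal K^\perp$ by
$$
\xi=b(u)u,\qquad h''=h'-2b(u)\operatorname{Re}\{(Bu)^H\psi_0\}\psi_0.
$$
By (13), $|\xi|\asymp|u|^3$, and $u=\xi/b(\xi)^{1/3}$ for $\xi\neq0$, with the real cube root. So $h\mapsto\zeta$ is a homeomorphism, and
$$
r(h)=\Xi\zeta+o(|\zeta|),\qquad \Xi\zeta:=\Lambda h''-\gamma\,\Pi[\lambda_t^2B\xi]. \tag{16}
$$
By (13) again, $\xi^H\Lambda h''=0$, and hence $\xi^H\Xi\zeta=-\gamma b(\xi)\Pi[\lambda_t^2]$. Therefore $\Xi\zeta=0$ forces $\xi=0$, and then $h''=0$. Thus $\Xi$ is injective, and $|r(h)|\asymp|h''|+|u|^3$. Since $|h|\lesssim|u|+|h''|$, the inequality follows. The curve is obtained by taking $h''=0$ and moving $u$ along a ray. ∎

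### 3.4. The resulting bound

Fix $\theta=(w,R)$ and a closed neighborhood $W$ of the direction $w$. If $k<\infty$, we require that $W$ contain no other solution, which Lemma 2 makes possible. The set $W$ plays the role of the initialization that selects the SOI in BSE. When $w$ is the only solution, $W$ may consist of all directions. Put
$$
\Theta_N=\{(w',R')\in\Theta:\ w'\in W,\ N_b\,\mathrm{KL}(R\|R')\le1\}.
$$

**Theorem 1.** *Let $T\ge4$, and let $\theta\in\Theta$ have order $k\in\{1,2,3,\infty\}$. There are constants $c,C>0$ such that, for all large $N$, every estimator satisfies*
$$
\sup_{\theta'\in\Theta_N}\mathrm E_{\theta'}[\min(\mathtt{ISR},1)]\ \ge\ c\,N^{-1/k},
$$
*and the MLE over $W$, which does not use $k$, satisfies*
$$
\sup_{\theta'\in\Theta_N}\mathrm E_{\theta'}[\min(\mathtt{ISR},1)]\ \le\ C\,N^{-1/k}.
$$
*Here $N^{-1/\infty}=1$. The vector $w$ is locally identifiable if and only if $\theta$ is not degenerate.*

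*Proof.* The last assertion follows from Lemma 2. On $\Theta_N$ we have $|R'-R|\lesssim N^{-1/2}$, so by (6) it suffices to treat the loss $\varrho^2$.

For any $\omega$, let $\theta'=(\omega,R')$ attain the minimum in Lemma 1. The Bretagnolle-Huber inequality [13, Lemma 2.6] states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$. Take $F=\{\varrho(\hat w,w)\ge\varrho(\omega,w)/2\}$. By the triangle inequality, for every estimator and every $N_b$,
$$
\mathrm E_\theta\,\varrho^2(\hat w,w)+\mathrm E_{\theta'}\varrho^2(\hat w,\omega)\ \ge\ \tfrac18\,\varrho^2(\omega,w)\,e^{-N_bD(\omega;R)}. \tag{17}
$$
If $k=\infty$, choose for $\omega$ a second solution in $W$. Otherwise choose $\omega=(1;h(\tau))$ from Lemma 2, with $\tau=c_0N^{-1/(2k)}$. For small $c_0$, Lemma 1 gives $N_bD\le1$. Then $\theta'\in\Theta_N$, and (17) proves the lower bound.

The upper bound is trivial for $k=\infty$, so let $k<\infty$. Put $\Delta=|\hat R-R|+N^{-1/2}$. Every moment of $\sqrt N\Delta$ is bounded uniformly over $\theta'=(w',R')\in\Theta_N$. For unit vectors, the residual (2) is uniformly Lipschitz in the covariances near $R$, and $r(w';R')=0$. When $\Delta$ is below a fixed threshold, Lemma 1 gives
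$$
|r(\hat w;\hat R)|^2\lesssim D(\hat w;\hat R)\le D(w';\hat R)\lesssim|r(w';\hat R)|^2\lesssim\Delta^2.
$$
Hence
$$
|r(\hat w;R)|+|r(w';R)|\lesssim\Delta. \tag{18}
$$
By Lemma 2 and the compactness of $W$, we have $|r(\omega;R)|\gtrsim\varrho^k(\omega,w)$ throughout $W$. Therefore
$$
\varrho^2(\hat w,w')\lesssim\Delta^{2/k}. \tag{19}
$$
This also holds above the threshold, since $\varrho\le1$. Taking expectations completes the proof. ∎

### 3.5. Asymptotic constants

**Theorem 2.** *Let $T\geq4$, and let the data follow $\theta$ of order $k\in\{1,3\}$. For the MLE over $W$, $N^{1/k}\,\mathtt{ISR}$ converges in distribution to $X_k$, and $N^{1/k}\,\mathrm E[\ell]\to\mathrm E[X_k]$. The limits are as follows.*

*(a) For $k=1$, let $\eta\in\mathbb C^m$ have density proportional to $\exp(-\|\Lambda\eta\|_*^2)$. Then*
$$
X_1=\frac{\eta^H\langle C_t\rangle\eta}{\langle\sigma_t^2\rangle}.
$$
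*In particular, the MLE attains the CRIB computed at the true, moving parameter.*

*(b) For $k=3$, let $\eta\in\mathcal K$ have density proportional to $\exp(-\min_h\|\Lambda h-\gamma\Pi[\lambda_t^2B\eta]\|_*^2)$. Then*
$$
X_3=\frac{\eta^H\langle C_t\rangle\eta}{\langle\sigma_t^2\rangle\,|b(\eta)|^{2/3}}.
$$

*Proof.* For $k=1$, put $\zeta=h$ and $\Xi=\Lambda$. In both cases, $r=\Xi\zeta+o(|\zeta|)$ with $\Xi$ injective. By (18) and (19), $\sqrt N\hat\zeta$ is tight.

By smoothness, $\hat r(h)=r(h)+\hat r(0)+O(|h|\Delta)$. Also, $\hat r(0)$ is the projection of the blockwise ratios $\sum zs^*/\sum|s|^2$. Hence $\sqrt N\hat r(0)$ converges in distribution to $\Pi Z$, with independent $Z_t\sim\mathcal{CN}(0,TM_t)$. This limit is a standard complex Gaussian vector with respect to $\|\cdot\|_*$.

By (10), the criterion $N_bD$, as a function of $\tilde\zeta=\sqrt N\zeta$, converges in distribution, uniformly on compact sets, to $\|\Xi\tilde\zeta+\Pi Z\|_*^2$. This continuous limit has a unique minimizer. By the argmax theorem [14, Cor. 5.58], the tight sequence $\sqrt N\hat\zeta$ converges in distribution to it. Being a least squares solution, the minimizer has density proportional to $\exp(-\|\Xi\tilde\zeta\|_*^2)$. With (7) and Section 3.2, this gives (a).

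For $k=3$, the $\xi$-marginal of this Gaussian density is the one in (b). Moreover, $\hat h=\hat\xi/b(\hat\xi)^{1/3}+O_P(N^{-1/3})$, so (7) gives $X_3$. Finally, (19) bounds $N^{1/k}\ell$ in $L^2$, so the means converge. ∎

### 3.6. Global identifiability

**Theorem 3.** *Fix the mixing and separating vectors and the variances $\sigma_t^2$.*

*(a) For $T\ge3$, the CRIB is finite for almost all $(C_1,\dots,C_T)$.*

*(b) For $T=3$, there are always at least $d$ solutions. Thus $w$ is never globally identifiable.*

*(c) For $T\ge4$, if $\delta\ne0$ or $d\ge3$, then $w$ is the only solution for almost all $(C_1,\dots,C_T)$.*

The exception in (c) is necessary: for $d=2$ and $\delta=0$, the vector $e_2$ is always a solution.

*Proof.* (a) Injectivity of $\Lambda$ is the nonvanishing of a Gram determinant, which is a polynomial in the $M_t$. One example therefore suffices. For $M_t=\rho_tI$,
$$
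\Lambda h=\Pi[\rho_t]\,h-\Pi[\lambda_t^2]\,(h^Hv)\,v.
$$
Splitting $h$ into a part orthogonal to $v$ and real and imaginary multiples of $v$ shows that this map is injective whenever $\Pi[\rho_t]\notin\{0,\pm|v|^2\Pi[\lambda_t^2]\}$.

(b) Choose a nonzero $(c_1,c_2,c_3)\in\mathbb R^3$ orthogonal to the affine sequences. Since $\sum_tc_t=0$, the function
$$
f(\omega)=\sum_tc_t\log(\omega^HR_t\omega)
$$
is well defined and smooth on $\mathbb{CP}^{d-1}$. Its Wirtinger gradient is $\sum_tc_t\alpha_t(\omega;R)$, so its critical points are exactly the solutions. By the Lusternik-Schnirelmann theorem [15], every smooth function on $\mathbb{CP}^{d-1}$ has at least $d$ critical points.

(c) Let $\omega=(c;h)$, with $h\ne0$, be a second solution, scaled so that the first nonzero entry of $h$ is one. Put
$$
\mu_t=c+\lambda_tv^Hh,\qquad p_t=\omega^HS_t\omega,\qquad\beta_t=\mu_t/p_t.
$$
The sequence $\beta_t$ is the first entry of $\alpha_t(\omega;R)$, so it is affine. The quadratic $\mu\beta^*$ is real at all $\lambda_t$, and hence on the whole real line. We bound the real dimension of the set of pairs $(\omega,p)$ in three cases.

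1. *$\mu$ vanishes identically.* Then $c=0$ and $v^Hh=0$, which under our assumptions forces $m\ge2$. The dimension is at most $2m-2+T$.
2. *$\mu$ vanishes in exactly one block.* Then $\omega$ lies in one of $T$ complex hyperplanes, and $\beta$ is proportional to $\mu$. So $p_t$ is constant on the other blocks, and the dimension is at most $2m$.
3. *$\mu$ vanishes in no block.* If $p_t$ is constant, the dimension is at most $2m+1$. Otherwise $\mu/\beta$ is a nonconstant real Möbius function, so $\mu$ and $\beta$ are real up to a common phase. Given $\omega$, this leaves two real parameters for $\beta$. The dimension is at most $2m+2$. If $v\ne0$, it is at most $2m+1$, because of the constraint $\operatorname{Im}(c^*v^Hh)=0$.

Given $(\omega,p)$, the affine sequence $\alpha_t$ has a known first entry and satisfies $\omega^H\alpha_t=1$. It therefore has $4(m-1)$ further real parameters. The totals are at most $6m-6+T$ in the first case, and $6m-2$ in the others, or $6m-3$ if $v\neq0$. Under our assumptions, each total is less than $T(2m-1)$.

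These data determine $S_t\omega=p_t\alpha_t$, and hence every $M_th$. A Hermitian matrix with a prescribed product $M_th$ has at most $(m-1)^2$ free real parameters. So the tuples $(M_t)$ that admit a second solution form a semialgebraic set of dimension less than $T(2m-1)+T(m-1)^2=Tm^2$. This set has measure zero. ∎

*Remark.* The list of rates in Theorem 1 also needs four blocks. Take $T=3$, linear blending, $w=e_1$, and
$$
R_2=I,\qquad R_{1,3}=\begin{pmatrix}1&\mp1&0\\ \mp1&3&\mp1\\0&\mp1&2\end{pmatrix}.
$$
At $\omega=(1;h_1;h_2)$, the function $f=\log(p_1p_3/p_2^2)$ has quadratic part $4(\operatorname{Im}h_1)^2+2|h_2|^2$, and it is invariant under conjugation. For real $h$,
$$
p_1p_3-p_2^2=2(h_2-2h_1^2)^2+6h_1^2h_2^2+3h_2^4.
$$
Eliminating the three nondegenerate real variables leaves $f=24h_1^6+O(h_1^8)$. The gradient thus vanishes to order five, and the proof of Theorem 1 gives the rate $N^{-1/5}$.

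### 3.7. Other distributions of the SOI

The remaining case follows from the principle of non-Gaussian component analysis [16]. We include it for completeness.

**Proposition 1.** *Suppose that the SOI has finite fourth moments and, in at least one block, is not circular Gaussian. Then $w$ is globally identifiable, and there is an estimator with $\mathtt{ISR}=O_P(N^{-1})$.*

*Proof.* Let $\Phi_t(\xi)=\mathrm E\,e^{i\operatorname{Re}(\xi^Hx)}$ and $F_t(\zeta)=e^{\sigma_t^2|\zeta|^2/4}\,\mathrm E\,e^{i\operatorname{Re}(\zeta^*s)}$. Then $\Phi_t(\xi)=e^{-\xi^HR_t\xi/4}F_t(a_t^H\xi)$, and so
$$
g_t(\xi):=\frac{\partial\Phi_t}{\partial\xi^*}+\frac14R_t\xi\,\Phi_t=e^{-\xi^HR_t\xi/4}\,\frac{\partial F_t}{\partial\zeta^*}(a_t^H\xi)\;a_t.
$$
If $g_t$ vanishes identically, then $F_t$ is holomorphic. Since $F_t(-\zeta)=F_t(\zeta)^*$, it is then constant, and the SOI is circular Gaussian in that block.

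Let $K_t$ be the mean of $g_tg_t^H$ over a standard Gaussian $\xi$. It follows that $\sum_tR_t^{-1}K_tR_t^{-1}$ is a positive multiple of $ww^H$. The sample version of $g_t(\xi)$ has mean square error $O((1+|\xi|^2)/N)$. Hence the sample version of this matrix, and its principal eigenvector, have error $O_P(N^{-1/2})$. The claim follows from (6). ∎

## 4. Evaluation for a white background

Consider a circular Gaussian SOI with $C_t=I$, as in the numerical study of [7]. Let $d\ge3$, $T\ge4$ and $\rho_t=\sigma_t^{-2}$, so that $H_t=\rho_tI+\lambda_t^2vv^H$.

If $\rho_t$ is affine with slope $\rho'$, then $\mathcal K=v^\perp$ and $b(u)=\rho'|u|^2$. For $\rho'\neq0$, system (12) gives $\nu=1$ when $v\ne0$, and $\nu=0$ when $v=0$.

If $\rho_t$ is not affine, only multiples of $v$ can solve the two linear systems. The parameter is then degenerate exactly when $\rho_t\equiv-|v|^2\lambda_t^2$. Otherwise $\dim\mathcal L=1$, and $\nu=\frac12$ occurs exactly when $\rho_t\equiv|v|^2\lambda_t^2$.

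Theorem 1 gives the following comparison.

| Profile $\rho_t=\sigma_t^{-2}$ | Bound in [7] | Optimal order of ISR |
|---|---|---|
| constant | infinite | no decay |
| affine, not constant | infinite | $N^{-1/3}$ |
| $\rho_t\equiv\lvert v\rvert^2\lambda_t^2$, $v\ne0$ | order $N^{-1}$ | $N^{-1/2}$ |
| $\rho_t\equiv-\lvert v\rvert^2\lambda_t^2$, $v\ne0$ | order $N^{-1}$ | no decay |
| any other | order $N^{-1}$ | $N^{-1}$ |

All four orders therefore occur. In the third and fourth rows, the new lower bound exceeds the earlier one by factors of order $\sqrt N$ and $N$. In the second row, the SOI can be extracted consistently although the earlier bound is infinite.

For the second row with $v=0$, we have $\Lambda=0$, $\gamma=1$ and $B=\rho'I$. The variable $|\eta|^2$ in Theorem 2(b) is then Gamma distributed with shape $d-1$, and the MLE satisfies
$$
\mathrm E[\ell]\sim\frac{\Gamma(d-\frac23)}{\Gamma(d-1)\,\langle\sigma_t^2\rangle\,(N\chi)^{1/3}},\qquad\chi=\min_{c_0,c_1}\left\langle\frac{(\rho_t^2-c_0-c_1\rho_t)^2}{\rho_t}\right\rangle.
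$$
For example, take $d=5$, $T=4$, linear blending and $\sigma_t^2=1/t$. Then $\chi=25/58$ and $\langle\sigma_t^2\rangle=25/48$, so $N^{1/3}\,\mathrm E[\ell]$ tends to approximately $3.92$.

## 5. Conclusion

We have determined the order of the achievable ISR in Gaussian CvxCSV at every parameter value with at least four blocks. There are exactly three rates of decay, and the MLE attains each of them. Four blocks are also the minimum for global identifiability of a moving Gaussian SOI.

The analysis assumes known blending weights, a circular Gaussian background and a fixed number of blocks. Relaxing these assumptions, finding the asymptotic constant in the $N^{-1/2}$ regime, and designing a fast algorithm with guarantees for minimizing (4) are left for future work.
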